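# HOW MANY CONTEXTS CAN BE SELECTED CONSISTENTLY IN LATENT ALLOCATION MODELS?

Claude

*Autonomous unpublished manuscript*

Womack, Moreno and Casella showed that hierarchical priors recover the set of contexts that generates $S$ samples on $V$ features. They assume that the number $T$ of available contexts is fixed and that the weight of each context equals the total of its Dirichlet parameters. This article determines how fast $T$ may grow. Under their matching condition, with bounded weights, every procedure needs $S\ge 4^{T/V}/\mathrm{poly}(T,V)$. Now drop that condition, and let $V$ be fixed and the samples have length at least $T$. If the weights are bounded and a positive fraction of the contexts have parameters in a fixed compact set, every procedure needs $\log S\ge(1-o(1))\Theta$, where
$$\Theta=(V!\,T\log 4)^{1/V}\big(\tfrac{V-1}{V}\log T\big)^{1-1/V}.$$
The posterior attains this constant for contexts with a common weight $a$, a common total $A\notin\{a,2a\}$, and independent random means with a bounded density. In the two exceptional cases the exact thresholds for $\log S$ are $T\log4/(V-1)$ and $2^{1/V}\Theta$.

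*AMS 2000 subject classifications:* Primary 62F15, 62C10; secondary 62B10.

*Keywords and phrases:* Latent Dirichlet Allocation, Consistency, Lower Bounds, Subset Sums.

## 1. Introduction.

The latent allocation model of Blei et al. (2003) describes a sample, such as a document, as a mixture of contexts, each of which is a distribution on $V$ features. In the version of Doyle and Elkan (2009), each sample draws its own copy of context $j$ from a Dirichlet distribution with parameter $\alpha_j$. The mixing proportions are also Dirichlet, with weights $a_j$.

Womack, Moreno and Casella, cited below as WMC, ask which of $T$ known contexts generated the data. A single sample cannot decide this. For a collection of $S$ samples they introduce two hierarchical priors, the HUP (in which $a_j=1$) and the NUHP. Their Theorems 5 and 6 give consistency as $S\to\infty$ with $T$ fixed, under the *matching condition* $a_j=\sum_v\alpha_{j,v}$. The argument also needs the subset sums of the $\alpha_j$ to be distinct. They leave the unmatched case open.

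There are $2^T-1$ candidate sets, so one might hope that a number of samples polynomial in $T$ would suffice. For a fixed number of features this fails for all but extreme contexts, and the matching condition is the worst of the cases considered. Suppose that the contexts have weight $a$, total $A=\sum_v\alpha_{j,v}$, and independent random means with a bounded density. Let $V$ be fixed and let the samples have length at least $T$. Theorem 3 gives the following thresholds.

| | Threshold for $\log S$ | When $V=2$ |
|---|---|---|
| $A=a$ | $T\log 4/(V-1)$ | $T\log4$ |
| $A=2a$ | $2^{1/V}\Theta$ | $\sqrt{2T\log T\,\log4}$ |
| any other $A$ | $\Theta$ | $\sqrt{T\log T\,\log4}$ |

Above the threshold the posterior concentrates on the true set. Below it every procedure fails with probability tending to one, when the true set is chosen uniformly. Equivalently, $S$ samples support about $(V-1)\log S/\log4$ matched contexts, and about
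$$\frac{(\log S)^V}{V!\,\log 4\,\big((V-1)\log\log S\big)^{V-1}}$$
unmatched ones. The latter number is halved when $A=2a$. The lower bounds do not require random contexts, and the constant is also found for lengths $T^\omega$ with $1/V<\omega<1$.

Single-sample inconsistency has since been studied in general mixtures (Miller and Harrison, 2014). For a fixed number of unknown, nonrandom topics, Do et al. (2025) and Nguyen and Ho (2026) give identifying sample lengths and estimation rates. Anandkumar et al. (2015) treat identifiability with more topics than features under sparsity. These works do not give the number of samples needed for selection as $T$ grows.

The closest work in method concerns covers of sums of independent categorical vectors (Daskalakis and Papadimitriou, 2015; Daskalakis et al., 2016; Diakonikolas et al., 2016). Diakonikolas et al. show that the logarithm of the total variation covering number depends on the accuracy $\epsilon$ as $(\log\frac1\epsilon)^V/(\log\log\frac1\epsilon)^{V-1}$, up to constants. Moment matching, the saddlepoint method and the use of Cauchy's formula are borrowed from that line of work. An exact constant requires two further things. The comparisons must be in Hellinger distance with no loss in the exponent, and the subset sums of a single list of contexts must be shown to attain the resulting count.

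The counting in the matched case is the pigeonhole argument for distinct subset sums (Erdős, 1956). A related sharp threshold for pooled data is due to Scarlett and Cevher (2017). The integral estimate behind Proposition 4 is the one used in Tarry's problem (Arkhipov et al., 2004).

Section 2 specifies the model. Section 3 proves the lower bounds. Section 4 shows that the posterior attains them, and gives two examples showing that the unmatched bound needs its assumptions. Open questions follow, and the longer proofs are in the Supplemental Materials.

## 2. Likelihood and Prior Specifications for a Collection of Samples.

**2.1. Likelihood Specification.** Let $V\ge2$ and $d=V-1$. A *dictionary* is a known list of contexts $(a_j,\alpha_j)$, $j=1,\dots,T$, with $a_j>0$ and $\alpha_j\in(0,\infty)^V$. Write $A_j=\sum_v\alpha_{j,v}$ and $\mu_j=\alpha_j/A_j$. Given a nonempty set $J$ of contexts, each sample independently draws
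$$\nu\sim\text{Dirichlet}\big((a_j)_{j\in J}\big),\qquad \beta_j\sim\text{Dirichlet}(\alpha_j),\qquad \gamma=\sum_{j\in J}\nu_j\beta_j,$$
with $\nu$ and the $\beta_j$ independent. It then draws $n$ independent features from $\gamma$. The value $n=\infty$ means that $\gamma$ is observed. Let $P_J$ be the law of one sample. This is the data generating process of Section 4.1 of WMC.

**2.2. Prior Specification.** As in WMC, $J$ has the uniform prior. Let $\pi(J\mid w)$ be the posterior based on $S$ samples from the model above. For $n=\infty$ it is the limiting NUHP posterior, or the limiting HUP posterior when all $a_j=1$. For finite $n$ it differs from theirs in that a sample is not forced to use every context in $J$.

The lower bounds concern the best possible success probability
$$R=\sup_{\hat J}\ \frac1{2^T-1}\sum_JP_J^{S}(\hat J=J),$$
where $\hat J$ ranges over randomized estimators. One may draw $\hat J$ from a posterior. So $R$ also bounds the average posterior probability of the true set under any prior.

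Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $H$.

**Lemma 1.** *(a) Suppose that all but a fraction $\delta$ of the sets $J$ are divided into $M$ classes, with $H(P_J,P_{J'})\le h$ within each class. Then $R\le M/(2^T-1)+h\sqrt S+\delta$.*

*(b) If $H(P_J,P_{J'})\ge h$ for all $J'\ne J$, then $E_J[1-\pi(J\mid w)]\le2^Te^{-Sh^2/2}$.*

*Proof.* (a) Replacing $P_J^S$ by the law of a representative of its class changes any probability by at most $h\sqrt S$. Under one law, the probabilities of the events $\{\hat J=J\}$ sum to at most one.

(b) The quantity $1-\pi(J\mid w)$ is at most the sum over $J'\ne J$ of the square roots of the likelihood ratios. Each root has mean at most $(1-h^2/2)^S$. ∎

**2.3. The Gamma Representation.** Let $G_j\sim\text{Gamma}(a_j)$ be independent, and put $X_j=G_j\beta_j$. A subscript or argument $J$ on $a$, $\alpha$, $X$, $\Lambda$ or $b_m$ denotes the sum over $j\in J$. Then $X_J$ has the law of $G\gamma$, where $G\sim\text{Gamma}(a_J)$ is independent of $\gamma$. This device is classical (Cifarelli and Regazzini, 1990; Hitczenko and Letac, 2012).

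Write $\|\cdot\|$ for the maximum norm. For small $t\in\mathbb C^V$ define $x\in\mathbb C^d$ by $1-t_v=(1-t_V)e^{-x_v}$, so that $\|x\|\le3\|t\|$. With $x_V=0$,
$$\Lambda_j(t):=\log Ee^{t\cdot X_j}=\log E(1-t\cdot\beta_j)^{-a_j}=-a_j\log(1-t_V)+\sum_{m\ne0}b_m(j)x^m. \tag{1}$$
Here $m\in\mathbb N^d$, $|m|=\sum_v m_v$, and the series is the expansion of $\log E(\sum_v\beta_{j,v}e^{-x_v})^{-a_j}$.

Suppose $a_j\le B$. Since $\beta_j$ lies in the simplex, there is $r_0=r_0(B)>0$ such that $\Lambda_j$ and this series are analytic and bounded by one on polydiscs of radius $r_0$. Hence
$$|b_m(j)|\le r_0^{-|m|}. \tag{2}$$

**Proposition 1 (Structure of the Coefficients).** *Fix the weight $a$ and total $A$ of a context, and define $\lambda_k$ by $\log{}_1F_1(a;A;Ay)=\sum_{k\ge1}\lambda_ky^k$. Then $b_m$ is a polynomial of degree at most $|m|$ in the first $d$ coordinates of the mean $\mu$. Its part of degree $|m|$ is $\lambda_{|m|}\binom{|m|}{m}\mu^m$. If $A=2a$, then $b_m=0$ for all odd $|m|\ge3$.*

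*Proof.* With $y_v=1-e^{-x_v}$, the Dirichlet moments give
$$E\Big(\sum_v\beta_ve^{-x_v}\Big)^{-a}=\sum_m\frac{(a)_{|m|}}{(A)_{|m|}}\prod_{v\le d}\frac{(A\mu_v)_{m_v}y_v^{m_v}}{m_v!}.$$
The coefficient of $x^m$ has degree at most $|m|$ in $\mu$. Keeping only the terms of equal degree in $x$ and $\mu$ gives ${}_1F_1(a;A;A\mu\cdot x)$. This operation respects products, and so commutes with the logarithm.

Now let $A=2a$. For positive $z_v$, one has $E(1+uz\cdot\beta)^{-A}=\prod_v(1+uz_v)^{-\alpha_v}$. Integrate against $u^{a-1}du$, and put $u=e^s$ and $z_v=e^{-x_v}$. This gives
$$E\Big(\sum_v\beta_ve^{-x_v}\Big)^{-a}=\frac{\Gamma(2a)}{\Gamma(a)^2}\,e^{a\mu\cdot x}\int_{-\infty}^\infty\prod_v\Big(2\cosh\frac{s-x_v}2\Big)^{-\alpha_v}ds.$$
The integral is an even function of $x$. ∎

The last symmetry is a case of Euler's transformation of Dirichlet averages (Carlson, 1977). Note that $\lambda_1=a$, and that $\lambda_k=0$ for all $k\geq 2$ when $A=a$.

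## 3. Lower Bounds for a Collection of Samples.

**3.1. Matched Contexts.** The first bound holds for every $T$, $V$, $S$ and $n$.

**Theorem 1 (Exponential Lower Bound).** *Suppose that $a_j=A_j\le B$ for all $j$. There is a constant $C=C(B)$ such that*
$$R\le2^{-T}\big(CT^4V^3\sqrt S\big)^V+1/T.$$
*If all weights are equal, the exponent $V$ can be replaced by $V-1$.*

*Proof.* Here $X_J$ has independent $\text{Gamma}(\alpha_{J,v})$ coordinates, and a sample can be generated from $X_J$. The Fisher information for $\log y$ in the $\text{Gamma}(y)$ family is $y^2(\log\Gamma)''(y)\le1+y$. Therefore
$$H(P_J,P_{J'})\le\tfrac12\sqrt{V(1+BT)}\,\max_v\big|\log(\alpha_{J,v}/\alpha_{J',v})\big|.$$
The sum $\alpha_{J,v}$ lies between its largest term and $T$ times that term. So the possible values of $\log\alpha_{J,v}$ lie in $T$ intervals of length $\log T$.

Put $\delta^{-1}=TV^{3/2}\sqrt{(1+BT)S}$. A grid of mesh $\delta$ has at most $CT^3V^{3/2}\sqrt S$ cells that meet those intervals. Classify $J$ by the cells of all $V$ logarithms. Each class has diameter at most $1/(T\sqrt S)$, and Lemma 1(a) applies.

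If all weights equal $a$, record instead $|J|$, the index of a largest coordinate of $\alpha_J$, and the cells of the other $d$ logarithms. The coordinates sum to $a|J|$. Within a class the largest one is at least $a|J|/V$ and varies by at most $2\delta a|J|$. Its logarithm therefore varies by at most $2V\delta$, and the same bound on the diameter holds. ∎

**3.2. General Contexts.** From now on $V$ is fixed and $T\to\infty$, except in Section 4.2. Positive constants $c,C$ may depend on the fixed parameters, but not on $T$, $S$, $n$ or the sets involved.

**Definition 1 (Regular Dictionary).** A context is *regular* if $a_j$ and all $\alpha_{j,v}$ lie in $[1/B,B]$. A dictionary is *$B$-regular* if all $a_j\le B$ and at least $T/B$ contexts are regular.

Assume that the sample length satisfies
$$q:=\min(n,T)=T^{\omega+o(1)},\qquad 1/V<\omega\le1. \tag{3}$$
Define
$$\kappa=2-\omega-1/V,\qquad \Theta=(V!\,T\log4)^{1/V}(\kappa\log T)^{1-1/V}.$$
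For $n\ge T$ this is the $\Theta$ of the abstract. When $\log S\asymp\Theta$, put
$$L=\tfrac12\log S,\qquad K=\frac{2L}{\kappa\log T},\qquad r=\frac{\sqrt{qL}}T.$$
Then $L=T^{1/V+o(1)}$, $q/L\ge T^c$, and $\log(1/r)\sim L/K\asymp\log T$.

It will turn out that the data resolve $b_m(J)$ to accuracy about $e^{-L}r^{-|m|}$. The total information in these coefficients is
$$L\sum_m\Big(1-\frac{|m|}K\Big)_+\sim\frac{LK^d}{V!}=\Big(\frac{\log S}\Theta\Big)^VT\log2. \tag{4}$$
The asymptotic equivalence holds because $\binom{k+d-1}{d-1}$ indices have $|m|=k$, and $\int_0^1s^{d-1}(1-s)\,ds=(d-1)!/V!$. Restricting the sum to even $|m|$ halves it.

**Proposition 2 (From Coefficients to Distributions).** *Assume (3), $\log S\asymp\Theta$, and $a_j\le B$ for all $j$. Let $J$ and $J'$ each contain at least $T/(4B)$ regular contexts, and suppose that*
$$\Delta:=\sup_{\|t\|\le r\log T}|\Lambda_J(t)-\Lambda_{J'}(t)|\le1.$$
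*Then $H(P_J,P_{J'})\le C\Delta+e^{-2L}$ for large $T$.*

The proof is in the Supplemental Materials.

**Theorem 2 (General Lower Bound).** *Fix $V$, $B$ and $\varepsilon\in(0,1)$, and assume (3). If $\log S\le(1-\varepsilon)\Theta$, then $R\to0$ uniformly over $B$-regular dictionaries. Over those with $A_j=2a_j$ for all $j$, the same holds with $2^{1/V}\Theta$ in place of $\Theta$.*

*Proof.* Since $R$ increases with $S$, take $\log S\sim(1-\varepsilon)\Theta$. All but a vanishing fraction of the sets contain at least $T/(4B)$ regular contexts. Put $r_1=3r\log T$, and classify these sets by

- the cell containing $a_J$ in a grid of mesh $e^{-L}/T$;
- for each $1\le|m|\le2K$, the cell containing $b_m(J)$ in a grid of mesh $e^{-L}T^{-2}r_1^{-|m|}$.

There are $O(K^d)=o(T)$ such indices $m$. By (2), the terms of (1) with $|m|>2K$ contribute at most
$$2T\sum_{k>2K}(dr_1/r_0)^k\le e^{-2L+o(L)}$$
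to $\Delta$. Within a class, therefore, $\Delta=O(e^{-L}/T)$. Proposition 2 gives $H=o(S^{-1/2})$.

Again by (2), the number of cells for $b_m(J)$ is at most
$$2+2T^3e^L(r_1/r_0)^{|m|}=\exp\{L(1-|m|/K)_++o(L)\},$$
uniformly in $|m|\le2K$. There are $e^{O(L)}$ cells for $a_J$. By (4), the number of classes is at most $2^{((1-\varepsilon)^V+o(1))T}$, and Lemma 1(a) gives $R\to0$.

If $A_j=2a_j$ for all $j$, the indices with odd $|m|\ge3$ contribute nothing, by Proposition 1. This halves the sum in (4), so $\Theta$ may be multiplied by $2^{1/V}$. ∎

## 4. Posterior Behavior for a Growing Number of Contexts.

**4.1. Sharpness of the Lower Bounds.** Fix $a,A>0$. A *random dictionary* has $a_j=a$ and $\alpha_j=A\mu_j$, where the $\mu_j$ are independent draws from a fixed bounded density on the simplex. The HUP corresponds to $a=1$.

Three results are needed, all proved in the Supplemental Materials. The first is a converse to Proposition 2.

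**Proposition 3 (From Distributions to Coefficients).** *Assume (3) and $\log S\asymp\Theta$. Consider two lists of $p\le T$ contexts, all of weight $a$, whose sample laws are within Hellinger distance $Te^{-L}$. Their summed coefficients satisfy*
$$|b_m-b'_m|\le\exp\{-L(1-|m|/K)+o(L)\},$$
*uniformly over the lists and over $1\le|m|\le K$.*

The second shows that $A=a$ and $A=2a$ are the only degenerate cases.

**Lemma 2.** *Let $A\ne a$ and $\eta\in(0,1/4)$. Let $\mathcal N$ be the set of even positive integers if $A=2a$, and of all positive integers otherwise. There is $c\in(0,1]$ such that $\mathcal K=\{k\ge1:|\lambda_k|\ge c^k\}$ contains $1$ and contains all of $\mathcal N$ except for a set of upper density at most $\eta$.*

Put $\mathcal M_k=\{m:|m|\le k,\ |m|\in\mathcal K\}$ and $D_k=|\mathcal M_k|$. Then $D_1=d$. Since $\mathcal K$ has positive lower density, $D_k\asymp k^d$.

**Proposition 4 (Probability of a Small Box).** *In a random dictionary with $A\ne a$, let $I$ be a fixed set of at least $4kD_k$ contexts. Then the vector $(b_m(I))_{m\in\mathcal M_k}$ has a density bounded by $e^{CkD_k}$.*

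**Theorem 3 (Exact Thresholds).** *Fix $V$ and $\varepsilon\in(0,1)$, and consider a random dictionary. If $A\ne a$, assume (3). Put*
$$\Theta^*=\begin{cases}T\log4/(V-1),&A=a,\\ 2^{1/V}\Theta,&A=2a,\\ \Theta,&\text{otherwise.}\end{cases}$$

1. *If $\log S\le(1-\varepsilon)\Theta^*$, then $R\to0$ in probability.*
2. *If $\log S\ge(1+\varepsilon)\Theta^*$, then $\max_JE[1-\pi(J\mid w)]\to0$. The expectation is over the dictionary and over data generated by $J$.*

*Proof.* For a suitable $B$ the dictionary is $B$-regular with probability tending to one. Part 1 thus follows from Theorems 1 and 2.

For part 2, put $h=\sqrt{4T/S}$, and call $J'\ne J$ *close* if $H(P_J,P_{J'})\le h$. By Lemma 1(b), it suffices to show that the expected number of close sets tends to zero, uniformly in $J$. The bound in that lemma decreases with $S$, so take $\log S\sim(1+\varepsilon)\Theta^*$.

*The case $A=a$.* The first feature of a sample has law $|J|^{-1}\sum_{j\in J}\mu_j$. Choose an index in $J\triangle J'$ and condition on all other means. The probability that $J'$ is close is then at most $C(2Th)^d$. This is $o(2^{-T})$.

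*The case $A\ne a$.* Let $I$ be the larger of $J\setminus J'$ and $J'\setminus J$, and put $\ell=|I|$. At most $(eT/\ell)^{2\ell}$ sets $J'$ have a given value of $\ell$.

Condition on the means outside $I$. One of the two laws $P_J,P_{J'}$ is now fixed. Take any two values of $(\mu_j)_{j\in I}$ that make $J'$ close. They give two versions of the other law within distance $2h\le Te^{-L}$, and these versions have the same number of contexts. By Proposition 3, closeness therefore confines $(b_m(I))_{|m|\le K}$ to a box with sides $\exp\{-L(1-|m|/K)+o(L)\}$.

Since $K=o(L)$, Proposition 4 shows that, whenever $k\le K$ and $\ell\ge4kD_k$,
$$\Pr(J'\text{ is close})\le\exp\Big\{-L\sum_{m\in\mathcal M_k}(1-|m|/K)+o(LD_k)\Big\}. \tag{5}$$
Write $K_0=\lfloor K\rfloor$ and distinguish three ranges of $\ell$.

(i) *$\ell\ge4K_0D_{K_0}$.* Take $k=K_0$. By Lemma 2 and (4), the right side of (5) is at most
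$$2^{-((1+\varepsilon)^V-C\eta-o(1))T},$$
with $C$ independent of $\eta$. Fix $\eta$ so small that $C\eta<\varepsilon$. The sum over at most $2^T$ sets then tends to zero.

(ii) *$4d\le\ell<4K_0D_{K_0}$.* Take the largest $k\le K/2$ with $4kD_k\le\ell$. Then $\ell\asymp k^V$, and (5) is at most $e^{-cLk^d}$. By (4), $T\asymp K^V\log T$. Hence the logarithm of the number of sets is at most
$$Ck^d\cdot k\log\big(C(K/k)^V\log T\big)\le Ck^dK\log\log T=o(Lk^d).$$
Each $\ell$ contributes at most $e^{-cL}$, and $Te^{-cL}\to0$.

(iii) *$\ell<4d$.* There are $T^{O(1)}$ such sets. The coefficients with $|m|=1$ are the first $d$ coordinates of $a\sum_{j\in I}\mu_j$, which have a bounded density. So each set is close with probability at most $e^{-L/2}$. ∎

**Remark.** Theorem 3 also holds, with $\Theta^*=\Theta$, for ordinary LDA, where $\beta_j=\mu_j$ is not redrawn. In that case $\lambda_k=a/k$, and Propositions 3 and 4 are unchanged.

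For Proposition 2, divide the dictionary into consecutive blocks of $V$ contexts. Call a block regular if its matrix of means has all entries, and the absolute value of its determinant, at least $1/B$. The sum of the $X_j$ over such a block is a well-conditioned linear image of $V$ independent gamma variables. It therefore has the two density bounds used in Step 2 of that proof, with the image of $[1,2]^V$ in place of the cube. With probability tending to one, all but a vanishing fraction of the sets $J$ contain $cT$ regular blocks, and these play the role of the regular contexts.

**4.2. Two Examples.** Theorem 1 allows $V$ to grow and allows arbitrarily small entries of $\alpha_j$. Theorem 2 requires fixed $V$ and a regular dictionary. Without either requirement, polynomially many samples can suffice.

**Proposition 5 (Polynomial Sample Sizes).** *In each of the following settings there is a dictionary with $a_j=1$ for which $E_J[1-\pi(J\mid w)]\le e^{-T}$ for every $J$:*

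1. *$V\ge3$, $T=\binom V2$, all $A_j$ equal to a given $A\ne1$, $n=2$ and $S\ge C(A)T^7$;*
2. *$V=2$, $n=\infty$ and $S\ge36T^5$.*

In the first setting with $A=1$, Theorem 1 requires $S\ge2^V/\mathrm{poly}(V)$ for every dictionary and every length.

*Proof.* 1. Index the contexts by the edges of the complete graph on the features. Give a context parameter $A/2$ at each endpoint and, for the moment, zero elsewhere. Then $J$ is a graph with $p=|J|$ edges. Put $\chi=(A-1)/(A+1)$ and $g_v=\deg(v)/(2p)\le1/2$. The first two moments of $X_J$ give, for $u\ne v$,
$$E\gamma_v=g_v,\qquad E\gamma_v^2=g_v^2+\frac{g_v(1-\chi/2-g_v)}{p+1},\qquad E\gamma_u\gamma_v=\frac{\deg(u)\deg(v)+\chi1_{\{uv\in J\}}}{4p(p+1)}.$$
These are probabilities of events in a sample of length two.

If two graphs have different $g$, the first formula separates them by at least $1/(2T^2)$. If they have the same $g$ and different $p$, the second separates them by $cT^{-3}$ at a vertex with $g_v\ge1/V$. Otherwise the third separates them by $cT^{-2}$. By continuity the zero entries can be made positive, keeping the totals equal to $A$ and losing only a factor of two. Lemma 1(b) finishes the proof.

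2. Take $\alpha_j=(\delta,e^{j/(\delta T^2)})$. As $\delta\to0$, $-\delta\log\gamma_1$ converges in law to $\min_{j\in J}(j/T^2+E_j)$, with independent standard exponential $E_j$. The limit has survival function $\exp\{-\sum_{j\in J}(y-j/T^2)_+\}$.

Let $i=\min(J\triangle J')$. At $y=(i+1)/T^2$ the sums for $J$ and $J'$ are at most one and differ by $T^{-2}$. So for small $\delta$ all pairs have $H\ge1/(3T^2)$, and Lemma 1(b) applies. ∎

## 5. Conclusion.

For fixed $V$ and regular dictionaries, the consistency theorems of WMC cannot be extended beyond a polylogarithmic number of contexts, whatever the prior. The matching condition makes the likelihood tractable by reducing it to at most $V$ subset sums, and the same reduction makes selection exponentially expensive. For random matched contexts, one observation per sample attains the threshold. For random unmatched contexts, the leading constant improves with the exponent of the sample length until that length reaches $T$, and longer samples do not change it.

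Several questions remain. The exact threshold for unmatched contexts is not determined here for lengths of order $T^{1/V}$ or less, or when $V$ grows with $T$. The dictionaries in Theorem 3 are random and the guarantee is for each fixed $J$. An explicit dictionary that attains the threshold for all $J$ at once would be of interest. Finally, no efficient algorithm is claimed for the posterior over $2^T-1$ sets.

## Supplemental Materials.

**Poisson Sampling.** For $\tau>0$, let $N$ have independent $\text{Poisson}(\tau X_{J,v})$ coordinates given $X_J$. The total $|N|$ is independent of $\gamma$ and satisfies
$$Ee^{s|N|}=(1-\tau(e^s-1))^{-a_J}. \tag{6}$$
Given $|N|$, the vector $N$ is the count vector of a sample of that length.

Let $N'$ be the corresponding vector for a second model, and write $H(N,N')$ for the distance between their laws. A longer sample can be shortened, so
$$H(P_J,P_{J'})\le H(N,N')+\sqrt{2\Pr(|N|<n)}+\sqrt{2\Pr(|N'|<n)}. \tag{7}$$
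If $a_J=a_{J'}$, the two totals have the same law. Conditioning on the total gives
$$H^2(N,N')\le H^2(P_J,P_{J'})+2\Pr(|N|>n). \tag{8}$$

**Proof of Proposition 2.**

*Step 1: reduction.* Both total weights are at least $c_0T$, where $c_0=1/(4B^2)$. Put $\tau=2n/(c_0T)$.

If $\tau>1$, let $Y=X_J$ and $U=\mathbb R^V$. In this case $q\asymp T$. If $\tau\le1$, let $Y=N$ and $U=[-\pi,\pi]^V$. In this case $q=n\asymp\tau T$, and Chernoff's bound with (6) gives $\Pr(|N|<n)\le e^{-cq}$. Define $Y'$ in the same way from $J'$. By (7), or by data processing when $Y=X_J$,
$$H(P_J,P_{J'})\le H(Y,Y')+Ce^{-cq}.$$

The cumulant generating function $\Psi(\zeta)$ of $Y$ is $\Lambda_J(\zeta)$ or $\Lambda_J(\tau(e^\zeta-1))$, with the exponential taken coordinatewise. In both cases it is analytic and $O(q)$ on a fixed polydisc. Its derivatives of order at most three are $O(q)$ on a smaller one.

Put $\sigma=c_1\sqrt{L/q}\,\log T$, which tends to zero. If $c_1$ is small enough, the hypothesis gives
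$$|\Psi(\zeta)-\Psi'(\zeta)|\le\Delta\qquad\text{for }\|\zeta\|\le2\sigma. \tag{9}$$
Here and below, a prime refers to $Y'$.

*Step 2: tilted characteristic functions.* For small real $\theta$ let $\phi_\theta(u)=Ee^{(\theta+iu)\cdot Y}/Ee^{\theta\cdot Y}$. The claim is that
$$|\phi_\theta(u)|\le e^{-cq\|u\|^2}\quad(\|u\|\le1),\qquad \int_{u\in U,\ \|u\|>1}|\phi_\theta(u)|\,du\le Ce^{-cq}. \tag{10}$$

For a regular context, the density of $X_j$ tilted by a small real $t$ is proportional to
$$\Big(\sum_vy_v\Big)^{a_j-A_j}\prod_vy_v^{\alpha_{j,v}-1}e^{-(1-t_v)y_v}.$$
This density is uniformly bounded below on $[1,2]^V$. It is also uniformly bounded in $L^s$ for some $s\in(1,2]$. Indeed, separating $\sum_v y_v$ from the point of the simplex shows that it suffices to have $s(a_j-V)>-V$ and $s(\alpha_{j,v}-1)>-1$ with a fixed margin.

Suppose $Y=X_J$. The lower bound on the density shows that each regular factor of $\phi_\theta$ has modulus at most $1-c\min(\|u\|^2,1)$. By the Hausdorff–Young and Hölder inequalities, the product of a fixed number of these factors has bounded integral. There are at least $cT$ regular factors, so (10) follows.

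Suppose $Y=N$, and let $\tilde E$ denote expectation under the tilt $t=\tau(e^\theta-1)$. Then
$$|\phi_\theta(u)|\le\prod_{j\in J}\tilde E\exp\Big\{-\tau\sum_ve^{\theta_v}(1-\cos u_v)X_{j,v}\Big\}.$$
On $U$ each regular factor is at most $1-c\tau\|u\|^2$, and (10) follows again. The same bounds hold for $Y'$.

*Step 3: comparison of densities.* Letting $u\to0$ in (10) shows that the eigenvalues of $\nabla^2\Psi(\theta)$ are at least $cq$. They are also at most $Cq$.

Let $\mathcal B=\{y:\|y-EY\|\le c_2q\sigma\}$, with $c_2$ small. For $y\in\mathcal B$, the function $\Psi(\theta)-\theta\cdot y$ vanishes at zero and is positive on $\|\theta\|=\sigma$. So $\nabla\Psi(\theta)=y$ for some $\|\theta\|<\sigma$.

Let $f,f'$ be the densities of $Y,Y'$ for Lebesgue or counting measure. With $Z=(2\pi)^{-V}e^{\Psi(\theta)-\theta\cdot y}$, Fourier inversion gives
$$f(y)=Z\int_U\phi_\theta(u)e^{-iu\cdot y}du,\qquad f'(y)=Z\int_Ue^{\Psi'(\theta)-\Psi(\theta)}\phi'_\theta(u)e^{-iu\cdot y}du.$$
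On $\|u\|\le q^{-2/5}$ the first integrand equals $(1+O(q^{-1/5}))\exp\{-\frac12u^\top\nabla^2\Psi(\theta)u\}$. By (10), the rest of that integral is $O(e^{-cq^{1/5}})$. Thus $f(y)\ge cZq^{-V/2}$.

On $\|u\|\le\sigma$ the ratio of the two integrands is $1+O(\Delta)$, by (9), and $\int|\phi_\theta|=O(q^{-V/2})$. On $\|u\|>\sigma$ both integrals are $O(e^{-cq\sigma^2})$. Therefore
$$|f'(y)/f(y)-1|\le C\Delta+Cq^{V/2}e^{-cq\sigma^2}\qquad(y\in\mathcal B).$$

Chernoff's bound, with tilts equal to a small multiple of $\sigma$, gives $\Pr(Y\notin\mathcal B)\le Ce^{-cq\sigma^2}$. By (9), the same tilts give this bound for $Y'$. Finally,
$$H^2(Y,Y')\le\int_{\mathcal B}\frac{(f'-f)^2}f+\Pr(Y\notin\mathcal B)+\Pr(Y'\notin\mathcal B).$$
Since $q\sigma^2=c_1^2L\log^2T$ and $q/L\to\infty$, the proposition follows. ∎

**Proof of Proposition 3.** Take $\tau=q/(2aT)$, so that $E|N|\le q/2$. Chernoff's bound with (6) gives $\Pr(|N|>n)\le e^{-cq}$. By (8), $H(N,N')\le2Te^{-L}$ for large $T$.

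Let $\Lambda,\Lambda'$ be the summed functions (1) for the two lists. For complex $t$ with $\|t\|\le r/\log T$, put $F=\prod_v(1+t_v/\tau)^{N_v}$. Conditioning on $X_J$ gives
$$EF=e^{\Lambda(t)},\qquad E|F|^2=e^{\Lambda(t^*)},\qquad t_v^*=2\operatorname{Re}t_v+|t_v|^2/\tau.$$
Here $\|t\|^2/\tau\le2aL/(T\log^2T)\to0$. Also $\Lambda(t)=\nabla\Lambda(0)\cdot t+O(T\|t\|^2)$, with a real gradient of size $O(T)$. Hence
$$\Lambda(t^*)-2\operatorname{Re}\Lambda(t)=O(T\|t\|^2/\tau)=o(L),$$
and likewise for $\Lambda'$. The Cauchy–Schwarz inequality yields
$$|e^{\Lambda(t)}-e^{\Lambda'(t)}|\le H(N,N')\Big(\sqrt{E|F|^2}+\sqrt{E'|F|^2}\Big)\le e^{-L+o(L)}\big(|e^{\Lambda(t)}|+|e^{\Lambda'(t)}|\big).$$
Thus $|e^{\Lambda-\Lambda'}-1|\le e^{-L+o(L)}$ throughout the polydisc. The difference $\Lambda-\Lambda'$ is continuous and vanishes at zero, so it satisfies a bound of the same form.

Now take $t_V=0$ in (1), and apply Cauchy's estimate on $\|x\|\le r/(2\log T)$. This gives
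$$|b_m-b'_m|\le e^{-L+o(L)}(2\log T/r)^{|m|}.$$
The result follows from $\log(2\log T/r)\sim L/K$. ∎

**Proof of Lemma 2.** The entire function $\Phi(z)={}_1F_1(a;A;z)$ has order one. By Hadamard's factorization, for $k\ge2$,
$$\lambda_k=-A^ks_k/k,\qquad s_k=\sum_{\Phi(z)=0}z^{-k},$$
with zeros counted according to multiplicity. Since $\lambda_1=a$, it suffices to bound $|s_k|$ below by an exponential. The facts about $\Phi$ used below are in NIST (2010, §§10.21, 13.2, 13.6, 13.7 and 13.9).

If $A=2a$, then $\Phi(z)$ is a constant times $e^{z/2}z^{1/2-a}I_{a-1/2}(z/2)$, which has infinitely many zeros, all purely imaginary. For even $k$ all terms of $s_k$ have the same sign, and one term gives the bound.

If $a-A$ is a positive integer, then $\Phi(z)$ is a constant times $e^zL^{(A-1)}_{a-A}(-z)$. The zeros of this Laguerre factor are negative, and the same argument works for every $k$.

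In the remaining cases, the zeros of large modulus are simple and form conjugate pairs $z_l,\bar z_l$, one for each large integer $l$, with
$$z_l=2\pi il+(A-2a)\log l+\text{const}+o(1).$$
For large $l$, the circle through $z_l$ therefore carries no zero other than this pair. The argument $\vartheta$ of $z_l$ tends to $\pi/2$ and, because $A\ne2a$, differs from $\pi/2$.

The set $\{k:\cos k\vartheta=0\}$ is empty if $\vartheta/\pi$ is irrational. Otherwise its density is at most the reciprocal of the denominator of $\vartheta/\pi$. These denominators tend to infinity with $l$. Fix $l$ for which the density is at most $\eta/2$.

Let $\rho_1<\rho_2<\cdots$ be the distinct moduli of the zeros, with $\rho_{i_0}=|z_l|$. Then
$$s_k=\sum_i\rho_i^{-k}g_i(k),\qquad g_i(k)=\sum_{|z|=\rho_i}(\rho_i/z)^k,\qquad g_{i_0}(k)=2\cos k\vartheta.$$
Consider the vector $(|z|/z)$ indexed by the zeros with $|z|\le\rho_{i_0}$. Its powers are equidistributed in their closure, a compact group consisting of finitely many cosets of a torus. Each $g_i$ with $i\le i_0$ is a trigonometric polynomial evaluated along these powers. On each coset, that polynomial either vanishes identically or is nonzero almost everywhere.

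The cosets on which $g_{i_0}$ vanishes identically have total measure at most $\eta/2$. On each other coset, choose the first $i\le i_0$ for which $g_i$ does not vanish identically. For small $\delta>0$, the closed subset of these cosets on which the chosen $|g_i|$ is at most $\delta$ has measure at most $\eta/2$. So for all large $k$ outside a set of upper density at most $\eta$,
$$|s_k|\ge\delta\rho_i^{-k}-O(\rho_{i+1}^{-k})\ge\tfrac\delta2\rho_{i_0}^{-k}.\qquad∎$$

**Lemma 3.** *Let $P$ be a real polynomial of degree at most $k$ in $d$ variables. If some nonconstant monomial has a coefficient of modulus $W>0$, then*
$$\Big|\int_{[0,1]^d}e^{iP}\Big|\le C_dW^{-1/(2k)}.$$

*Proof.* This is a standard estimate of van der Corput type. One may assume $W\ge1$. Some partial derivative $Q$ of $P$ has a coefficient of modulus at least $W$. Bernstein's growth inequality in each variable bounds $|Q|$ on the unit polydisc by $7^{dk}\sup_{[0,1]^d}|Q|$. By Cauchy's estimate, $\sup_{[0,1]^d}|Q|\ge7^{-dk}W$.

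The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{[0,1]^d}|Q|\le(4d/\mathrm{vol}\,E)^k\sup_E|Q|$$
for every $E\subset[0,1]^d$ of positive measure. So the set where $|Q|\le k\sqrt W$ has volume at most $C_dW^{-1/(2k)}$.

On each line in the direction of differentiation, the complement of this set consists of at most $3k$ intervals on which $Q$ is monotone. Integration by parts bounds the integral over each by $4/(k\sqrt W)$. ∎

**Proof of Proposition 4.** Write $D=D_k$. By conditioning on the other means, assume $|I|=4kD$. The $b_m$ are polynomials, so they are defined on all of $[0,1]^d$. The density of each mean is at most $C$ times the uniform density on that cube. At the cost of a factor $C^{4kD}$, assume that the means are uniform there.

For $\xi\in\mathbb R^D$, let $P_\xi=\sum_{m\in\mathcal M_k}\xi_mb_m$, and let $y_m$ be the coefficient of $\mu^m$ in $P_\xi$, for $m\in\mathcal M_k$. By Proposition 1, the linear map $\xi\mapsto y$ is triangular when the indices are ordered by degree. Its diagonal entries are $\lambda_{|m|}\binom{|m|}m$, so its determinant has modulus at least $c^{kD}$.

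By Lemma 3, the characteristic function of the sum has modulus at most $\min(1,C^{2k}/\|y\|)^{2D}$. Fourier inversion therefore bounds the density by
$$c^{-kD}\int_{\mathbb R^D}\min\big(1,C^{2k}/\|y\|\big)^{2D}dy=2c^{-kD}(2C^{2k})^D\le e^{C'kD}.\qquad∎$$

## References.

Anandkumar, A., Hsu, D., Janzamin, M., and Kakade, S. (2015). When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. *Journal of Machine Learning Research*, 16. arXiv:1308.2853.

Arkhipov, G. I., Chubarikov, V. N., and Karatsuba, A. A. (2004). *Trigonometric Sums in Number Theory and Analysis*. de Gruyter.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356.

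Carlson, B. C. (1977). *Special Functions of Applied Mathematics*. Academic Press.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, 18:429–442.

Daskalakis, C., De, A., Kamath, G., and Tzamos, C. (2016). A size-free CLT for Poisson multinomials and its applications. In *Proceedings of STOC*.

Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162:679–705.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2016). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *Proceedings of STOC*. arXiv:1511.03592.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. In *Proceedings of ICML*, pages 281–288.

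Erdős, P. (1956). Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres, Bruxelles*, pages 127–137.

Hitczenko, P. and Letac, G. (2012). Perpetuity property of the Dirichlet distribution. arXiv:1204.2315.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

NIST (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Scarlett, J. and Cevher, V. (2017). Phase transitions in the pooled data problem. In *Advances in Neural Information Processing Systems*. arXiv:1710.06766.

Womack, A., Moreno, E., and Casella, G. Consistency in latent allocation models. Manuscript submitted to *The Annals of Statistics*.
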